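\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cgp}{\textup{(1+1)~CGP}}
\newcommand{\cgps}{\textup{(1+1)~CGP$^*$}}
\newcommand{\Andn}{\ensuremath{\mathrm{AND}_n}}
\newcommand{\Xorn}{\ensuremath{\mathrm{XOR}_n}}

\title{A Simpler Runtime Analysis of Cartesian Genetic Programming\\
on Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cartesian Genetic Programming (CGP) evolves circuits by rewiring a fixed supply
of gates. Dang, Kalkreuth and Opris bounded its expected time to build a
conjunction of $n$ inputs from $D\ge n-1$ gates by $\bigO(nD^5)$ under strict
selection and by $\bigO(nD^4)$ under non-strict selection. We give a short,
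self-contained proof of both bounds and of the accompanying tail bound, using
only counting and Markov's inequality. The proof yields the sharper bounds
$\bigO(n^4D^2)$ and $\bigO(n^2D^3)$, and it avoids a transition estimate of the
original analysis that does not hold in general. One further observation gives
$\bigO(nD^3\log n)$ for non-strict selection. We also prove the exponential
lower bound for exclusive disjunctions without drift analysis, and extend it
from $D$ close to $n$ to all $D\le 2^{n/4}$.
\end{abstract}

\section{Introduction}

Genetic Programming (GP) searches for a program that matches given examples by
repeatedly varying candidates and selecting among them. In Cartesian GP
(CGP)~\cite{MT}, a candidate is an acyclic graph on a fixed sequence of nodes.
Some nodes may be shared and others may be disconnected from the output. A
single mutation can therefore attach or detach a large part of the program,
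which a runtime analysis has to control.

Dang, Kalkreuth and Opris~\cite{DKO} analysed the \cgp{} and its strictly
selecting variant \cgps{} under single active-gene mutation (SAM)~\cite{GP}.
Their main result concerns the conjunction of $n$ variables with $D\ge n-1$
gates. Both algorithms find it in expected time $\bigO(nD^5)$, with an
exponential tail \cite[Theorem~3]{DKO}, and the \cgp{} does so in expected time
$\bigO(nD^4)$ \cite[Theorem~6]{DKO}.

\medskip
\textbf{Our contribution:}
Theorems~\ref{thm:strict} and~\ref{thm:neutral} reprove this result in full,
with a better dependence on $D$. We keep three ideas from~\cite{DKO}: the
fitness levels, the distinction between programs with and without a redundant
connection, and progress by activating an unused gate. The argument becomes
simpler in three places.
\begin{itemize}
\item An unused gate can be inserted into any active edge that jumps over it.
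This one rule replaces the position-dependent subcases in both original proofs.
\item We ignore the steps of SAM that are irrelevant to the insertion. The
resulting expectation is small enough for Markov's inequality to give the tail
bound with its original constants. Witt's concentration inequality~\cite{Witt}
is no longer needed.
\item Neutral moves are handled by one inequality for the worst starting
program, so there is no auxiliary Markov chain to solve.
\end{itemize}
The last step needs a bound on the probability of losing all redundancy. The
bound used in~\cite{DKO} fails for some programs, as we show after
Theorem~\ref{thm:neutral}. A short counting argument, Lemma~\ref{lem:two}, takes
its place.

We add two results on which the main proof does not depend.
Theorem~\ref{thm:refined} lowers the non-strict bound for $D=\Theta(n)$ from
$\bigO(n^5)$ to $\bigO(n^4\log n)$. Theorem~\ref{thm:xor} strengthens the
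negative result on exclusive disjunctions \cite[Theorem~9]{DKO}, whose original
proof applies the negative drift theorem twice.

\medskip
\textbf{Related work:}
For tree-based GP, both problems were analysed by Mambrini and
Oliveto~\cite{MO}, who also give the fitness values recalled below;
see~\cite{LO} for a survey. Other runtime analyses of CGP treat problems with
one function node~\cite{KD} and the \textsc{Max} problem~\cite{DKOmax}. We know
of no other proof of the results of~\cite{DKO}.

Summing waiting times over fitness levels~\cite{Weg} and iterating Markov's
inequality are standard techniques. Our worst-case inequality condenses the
first-step reasoning behind the three-state chain of Corus and
Oliveto~\cite{CO}, which is the chain used in~\cite{DKO}. For exclusive
disjunctions we follow the classical view of search for a needle as a random
walk (see, e.g., \cite{GKS}). The rarity of parity among random tree programs
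was studied by Langdon and Poli~\cite{LP}.

\section{Preliminaries}

Throughout, $n\ge2$ and $D\ge n-1$. The model is that of~\cite{DKO}, with one
output and one type of binary gate.

\subsection{Cartesian Genetic Programming}

The nodes of a \emph{program} are, in this order, the variables
$x_1,\dots,x_n$, then $D$ gates, then the output. Each gate owns two
\emph{edges} and the output owns one. An edge points to an earlier node, its
\emph{target}, from which the owner reads a value. Thus we direct edges against
the flow of data. A node is \emph{active} if it is reachable from the output,
and an edge is active if its owner is. The genotype has $3D+1$ genes: the
$2D+1$ edges, and $D$ function genes that have only one possible value.

An \emph{elementary step} draws a gene uniformly at random. If it is a function
gene, nothing happens. If it is an edge, its target is replaced by a different
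admissible one, chosen uniformly. There are at least $n-1$ and at most
$n+D-1\le2D$ choices. SAM applies elementary steps to a copy of the parent and
stops once it has changed an edge that is active in the parent.

We call this last change a \emph{move}, and write $(e,v)$ if it points edge $e$
to node $v$. The changes before the move leave the active part of the program
untouched. Conditional on them, $e$ is uniform among the active edges. So if
the parent has $a$ active gates, every move has conditional probability
\begin{equation}\label{eq:move}
\text{at least}\quad\frac1{(2a+1)\,2D}
\qquad\text{and at most}\quad\frac1{(2a+1)(n-1)}.
\end{equation}

\subsection{Learning Boolean Functions with GP}

The targets are $\Andn=x_1\wedge\dots\wedge x_n$, built from AND gates, and
$\Xorn=x_1\oplus\dots\oplus x_n$, built from XOR gates. The training set is
complete, so the fitness $f(x)$ counts the assignments in $\{0,1\}^n$ on which
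program $x$ errs.

The \cgp{} starts from a uniformly random program. In each iteration it applies
SAM to the current program $x$, evaluates the offspring $y$, and replaces $x$
by $y$ if $f(y)\le f(x)$. The \cgps{} requires $f(y)<f(x)$. As in~\cite{DKO},
each iteration counts as one fitness evaluation. The runtime $T$ is the number
of iterations until $f(x)=0$.

\section{Analysis of Evolving Conjunctions}

A program is at \emph{level} $i$ if it has $i$ active variables. It then
computes their conjunction and has fitness $2^{n-i}-1$. Hence the level never
decreases, and level $n$ is optimal.

If there are $a$ active gates, the $2a+1$ active edges point onto the $a+i$
active gates and variables. Thus $a\ge i-1$, with equality exactly when no two
active edges share a target. In that case we call the program a \emph{tree},
and every active node has a unique path from the output. Otherwise we call it
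\emph{redundant}. For a level $i<n$ put
\[
k:=n-i,\qquad m:=D-i+1,\qquad u:=\frac1{4nD}.
\]
A tree at level $i$ has $k$ inactive variables and $m$ inactive gates. Since
$m/k=1+(D-n+1)/k$ and $k\le n-1$,
\begin{equation}\label{eq:m}
\frac{kD}{n-1}\le m\le D.
\end{equation}

\begin{lemma}\label{lem:progress}
Apply SAM to a program $x$ at level $i<n$ with $a$ active gates.
\begin{enumerate}
\item[\textup{(i)}] If $x$ is redundant, the level rises with probability at
least $k/((2a+1)2D)\ge k/(6D^2)$.
\item[\textup{(ii)}] If $x$ is a tree, the level rises with probability at
least $mku^3$. With probability at least $mu^2$, the offspring is at a higher
level or is redundant at level $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take two active edges with the same target. Pointing the first to any of
the $k$ inactive variables adds that variable and deactivates nothing. Now
use~\eqref{eq:move}.

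(ii) Fix an inactive gate $j$. A path from the output to a variable avoids $j$,
so it contains an edge $e$ from a node after $j$ to a node $w$ before $j$.
\emph{Insert} $j$ by pointing its first edge to $w$ and then pointing $e$ to
$j$. Whatever happens to the other inactive edges, this activates $j$ and
deactivates nothing. The offspring has level at least $i$ and at least $i$
active gates, so it is at a higher level or redundant. If moreover the second
edge of $j$ points to an inactive variable $z$, the level rises.

Watch only those elementary steps that draw an active edge or an edge of $j$.
There are $2i+1\le2n$ such edges, so the next watched step makes a prescribed
change with probability at least $u$. Prescribe the changes to $j$ first,
omitting any whose target is already correct, and the change to $e$ last. This
gives probability at least $u^2$ for inserting $j$, and at least $u^3$ for
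inserting it together with $z$. The events are disjoint for different $j$,
respectively different $(j,z)$, because $j$ is the target of the move and $z$
is the final target of the second edge of $j$. Summing over the $m$,
respectively $mk$, choices proves the claim.
\end{proof}

\begin{theorem}\label{thm:strict}
From any initial program, the \cgp{} and the \cgps{} find $\Andn$ in expected
time $\bigO(n^4D^2)\subseteq\bigO(nD^5)$, storing their programs in
$\bigO(D\log D)$ bits. For $D\ge10$ and $\delta\ge1$,
\[
\Pr\bigl(T>(1+\delta)\,20\pi^2(n-1)D^5\bigr)\le e^{-\delta/3}.
\]
\end{theorem}

\begin{proof}
As $m\le D$, we have $k/(6D^2)\ge mku^3$. By Lemma~\ref{lem:progress}, every
iteration at level $i$ therefore raises the level with probability at least
$mku^3$. Adding up the waiting times and using~\eqref{eq:m},
\[
\mathrm E[T]\le\sum_{k=1}^{n-1}\frac{n-1}{Dk^2u^3}
\le\frac{32\pi^2}{3}\,n^3(n-1)D^2.
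\]
Parent and offspring each consist of $3D+1$ integers of value at most $2D$,
which gives the space bound.

Let $M:=20\pi^2(n-1)D^5$. For $D\ge10$ we have $n/D\le1.1$, so
$\mathrm E[T]/M\le\frac8{15}\cdot1.1^3<0.71<e^{-1/3}$. By Markov's inequality,
a block of $\lfloor M\rfloor$ iterations misses the optimum with probability at
most $e^{-1/3}$, whichever program it starts from. If $T>(1+\delta)M$, then the
first $\lfloor1+\delta\rfloor\ge\delta$ blocks all miss it.
\end{proof}

The \cgp{} also accepts an insertion that merely makes the program redundant,
after which one move suffices to improve. We must bound the risk that the
redundancy is lost first. Call a move \emph{collapsing} if it turns a redundant
program into a tree at the same level.

\begin{lemma}\label{lem:two}
In a redundant program, each node $v$ is the target of at most two collapsing
moves.
\end{lemma}

\begin{proof}
Fix two different paths from the output to a common node. A collapsing move
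must change an edge on one of them, so it suffices to show that each path has
at most one edge $e$ for which $(e,v)$ is collapsing.

Suppose that $e$ comes before $e'$ on a path and that both $(e,v)$ and $(e',v)$
are collapsing. Perform $(e',v)$, and in the resulting tree point $e$ to $v$ as
well. This second change activates nothing, since $v$ is already active. It
deactivates the owner of $e'$, whose only path from the output used $e$ and
which is not reachable from the earlier node $v$. As $e'$ is now inactive, the
active part is the one that $(e,v)$ alone produces. So $(e,v)$ leaves fewer
active gates than $(e',v)$. But trees at the same level have equally many
active gates, a contradiction.
\end{proof}

\begin{theorem}\label{thm:neutral}
From any initial program, the \cgp{} finds $\Andn$ in expected time
$\bigO(n^2D^3)\subseteq\bigO(nD^4)$.
\end{theorem}

\begin{proof}
Fix $i<n$. Among the redundant programs at level $i$, let $x$ have the largest
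expected time $B$ to leave the level; $B$ is finite by
Theorem~\ref{thm:strict}. By Lemma~\ref{lem:progress}(ii), the expected time to
leave the level from any of its programs is at most $\tau_i:=B+1/(mu^2)$.

Let $r$ be the probability that an iteration from $x$ raises the level, and $s$
the probability that it produces a tree at level $i$. Then
$B\le1+s\tau_i+(1-r-s)B$, that is, $rB\le1+s/(mu^2)$. With
Lemma~\ref{lem:progress}(i),
\begin{equation}\label{eq:tau}
\tau_i\le\frac{6D^2}{k}+\Bigl(1+\frac sr\Bigr)\frac{16n^2D^2}{m}.
\end{equation}
However SAM has changed the inactive edges of $x$, at least $k$ moves raise the
level, and by Lemma~\ref{lem:two} at most $2(n+D)\le6D$ moves are collapsing.
So~\eqref{eq:move} gives $s/r\le12D^2/((n-1)k)$. Using $(n-1)k\le D^2$
and~\eqref{eq:m},
\[
\tau_i\le\frac{6D^2}{k}+\frac{13D^2}{(n-1)k}\cdot\frac{16n^2D(n-1)}{k}
=\bigO\Bigl(\frac{n^2D^3}{k^2}\Bigr).
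\]
Summing over $k=1,\dots,n-1$ proves the theorem.
\end{proof}

This completes the proof of the main result of~\cite{DKO}. At the point where
we use Lemma~\ref{lem:two}, the proof of \cite[Theorem~6]{DKO} bounds the
probability of returning from a redundant program to a tree by $2/(3D+1)$. That
estimate cannot be reused. Let $D=n-1$ and let the only active gate compute
$x_1\wedge x_1$. The move changes the output edge with probability $1/3$, and
then selects a variable with probability $n/(2n-2)$. The return probability
thus exceeds $1/6$ for every $n$.

We allowed every node as a possible target of a collapsing move. Counting the
targets more carefully gives a better bound.

\begin{theorem}\label{thm:refined}
The expected time in Theorem~\ref{thm:neutral} is $\bigO(nD^3\log n)$.
\end{theorem}

\begin{proof}
Consider a redundant program $x$ at level $i$ just before the move. Call an
active edge \emph{spare} if all active variables are reachable without it, and
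let $\sigma\ge1$ be the number of spare edges. This number depends only on the
active part, and at least $\sigma k$ moves raise the level.

Let $(e,v)$ be a collapsing move with $v$ active, and let $y$ be the resulting
tree. Some active edge $h\ne e$ of $x$ points to $v$. Since $y$ is a tree, the
owner $g$ of $h$ is inactive in $y$, and hence is a gate. We claim that its
other edge $h'$ is spare in $x$. The move activates nothing and keeps the
level, so $x$ and $y$ have the same active variables. Each of them is reached
in $y$ by a path avoiding $g$. If that path uses $e$, replace its part up to
$v$ by a path of $x$ ending with $h$. In either case we have a path of $x$ that
avoids $h'$, as claimed.

As $h'$ determines $v$, at most $\sigma$ active nodes are targets of collapsing
moves. Fewer than $k+m\le2m$ nodes are inactive. By Lemma~\ref{lem:two} there
are at most $2(\sigma+2m-1)\le4m\sigma$ collapsing moves, so
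$s/r\le8mD/((n-1)k)$ by~\eqref{eq:move}. Now~\eqref{eq:tau} and $m\ge k$ give
$\tau_i=\bigO(nD^3/k)$, and we sum over $k$.
\end{proof}

\section{Analysis of Evolving Exclusive Disjunctions}

A program of XOR gates computes the parity of some set $A$ of variables. Its
fitness is $0$ if $|A|=n$ and $2^{n-1}$ otherwise. The \cgp{} therefore accepts
every offspring until it finds an optimum.

\begin{lemma}\label{lem:rare}
A uniformly random program computes $\Xorn$ with probability at most $2^{1-n}$.
\end{lemma}

\begin{proof}
Condition on which edges point to gates, and on their targets. The remaining
edges point to independent uniform variables. Let $\ell$ of them be the last
edge of an odd number of paths from the output. Then $A$ is the set of letters
occurring an odd number of times in a uniform word of length $\ell$ over
$x_1,\dots,x_n$. The number of words giving a particular $A$ is the coefficient
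of $z^\ell/\ell!$ in $(\sinh z)^{|A|}(\cosh z)^{n-|A|}$. Since
$\cosh^2z=1+\sinh^2z$ and all coefficients are non-negative, each of the
$2^{n-1}$ sets $A$ with $n-|A|$ even is at least as likely as the full set.
\end{proof}

\begin{theorem}\label{thm:xor}
On $\Xorn$, the \cgp{} satisfies $\Pr(T\le2^{n/3})\le(3D+5)2^{-n/3}$. This is
$e^{-\Omega(n)}$ whenever $n-1\le D\le2^{n/4}$.
\end{theorem}

\begin{proof}
Let $Z_0,Z_1,\dots$ be the programs obtained from the initial one by an
infinite sequence of elementary steps. An elementary step has symmetric
transition probabilities, so every $Z_j$ is uniformly distributed. Nothing is
rejected up to time $T$, so we may let the calls of SAM follow consecutive
segments of this sequence until then.

Put $t:=\lfloor2^{n/3}\rfloor$ and $N:=\lceil2^{2n/3}\rceil$. Let $S$ be the
step at which the output edge is drawn for the $t$-th time, so that
$\mathrm E[S]=(3D+1)t$. Every such draw ends a call of SAM. Hence $T\le t$
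implies that $S\ge N$ or that one of $Z_0,\dots,Z_{N-1}$ is optimal. By
Markov's inequality and Lemma~\ref{lem:rare},
\[
\Pr(T\le t)\le\frac{(3D+1)t}{N}+N2^{1-n}\le(3D+5)2^{-n/3}.\qedhere
\]
\end{proof}

\section{Conclusions and Discussions}

The runtime guarantees for conjunctions rest on two facts about ordered acyclic
graphs. Every inactive gate can be inserted into an active edge, and every node
is the target of at most two collapsing moves. The hardness of exclusive
disjunctions follows because the search stays uniformly distributed over a
space in which optima are rare. We have not proved a lower bound for the \cgp{}
on conjunctions, and we do not know whether $\bigO(n^4\log n)$ is tight for
$D=\Theta(n)$.

\begin{thebibliography}{99}
\bibitem{CO} D.~Corus and P.~S.~Oliveto. Standard steady state genetic
algorithms can hillclimb faster than mutation-only evolutionary algorithms.
\emph{IEEE Transactions on Evolutionary Computation} 22(5), 2018.
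\bibitem{DKO} D.-C.~Dang, R.~Kalkreuth and A.~Opris. Runtime analysis of
Cartesian Genetic Programming in evolving Boolean functions. arXiv:2606.15923,
2026.
\bibitem{DKOmax} D.-C.~Dang, R.~Kalkreuth and A.~Opris. Runtime analysis of
Cartesian Genetic Programming on \textsc{Max}: a proven exponential speedup.
arXiv:2611.16013, 2026.
\bibitem{GKS} J.~Garnier, L.~Kallel and M.~Schoenauer. Rigorous hitting times
for binary mutations. \emph{Evolutionary Computation} 7(2), 1999.
\bibitem{GP} B.~W.~Goldman and W.~F.~Punch. Reducing wasted evaluations in
Cartesian Genetic Programming. In \emph{EuroGP 2013}, LNCS 7831, 61--72.
\bibitem{KD} R.~Kalkreuth and A.~Droschinsky. On the time complexity of simple
Cartesian Genetic Programming. In \emph{IJCCI 2019}, 172--179.
\bibitem{LP} W.~B.~Langdon and R.~Poli. \emph{Foundations of Genetic
Programming}. Springer, 2002.
\bibitem{LO} A.~Lissovoi and P.~S.~Oliveto. Computational complexity analysis
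of genetic programming. arXiv:1811.04465, 2018.
\bibitem{MO} A.~Mambrini and P.~S.~Oliveto. On the analysis of simple genetic
programming for evolving Boolean functions. In \emph{EuroGP 2016}, LNCS 9594,
99--114.
\bibitem{MT} J.~F.~Miller and P.~Thomson. Cartesian Genetic Programming. In
\emph{EuroGP 2000}, LNCS 1802, 121--132.
\bibitem{Weg} I.~Wegener. Methods for the analysis of evolutionary algorithms
on pseudo-Boolean functions. In \emph{Evolutionary Optimization}. Kluwer, 2002.
\bibitem{Witt} C.~Witt. Fitness levels with tail bounds for the analysis of
randomized search heuristics. \emph{Information Processing Letters} 114, 2014.
\end{thebibliography}

\end{document}
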